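# The cost of static routing in robust network loading with budgeted uncertainty: tight bounds and examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much volume and affine routing can save over static routing in the Robust Network Loading Problem on undirected graphs, with splittable flows and the budgeted uncertainty set. On $n$ nodes, and for every integer budget $\Gamma\ge1$, static routing costs at most $O(\log n/\log\log n)$ times as much as affine routing. This improves on the factor $O(\log n)$ given by oblivious routing. The bound is attained, already by volume routing, for every $\Gamma\le\sqrt n$. The comparison with dynamic routing shows a threshold. For fixed $\varepsilon>0$, the worst ratio between the static and the dynamic cost is $\Theta(\log n/\log\log n)$ if $\Gamma\le(\log n)^{1-\varepsilon}$, and $\Theta(\log n)$ if $(\log n)^{1+\varepsilon}\le\Gamma\le n^{1/4}$. All the results hold for integer and for continuous capacities.

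**Keywords:** robust network loading, budgeted uncertainty, routing schemes, oblivious routing, light spanners.

## 1 Introduction

In the Robust Network Loading Problem, integer capacities are bought on the edges of an undirected graph so that every demand vector of an uncertainty set can be routed. A common choice is the budgeted set of Bertsimas and Sim [5], in which each demand has a nominal value and a deviation, and at most $\Gamma$ deviations occur together.

The cost of the network depends on how the flows may react to the demands. *Static routing* [3] fixes the proportions in which each commodity uses its paths. *Affine routing* [17] lets the flows be affine functions of all the demands. In *volume routing* [4], the affine function of a commodity depends only on its own demand. *Dynamic routing* has no restriction. Relations among these schemes are studied in [18, 19]. Mattia and Poss [15] show that the four capacity polyhedra are nested and compare them computationally. On their realistic instances, they report savings over static routing of up to 12.8% for volume routing and up to 14.5% for affine routing. We ask how large such savings can be.

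To our knowledge, the best available answer is the general bound $O(\log n)$ on the ratio between the static and the dynamic cost. It follows from tree embeddings [11], by an observation of Gupta reported in [13], and from Räcke's oblivious routing [20]. Goyal, Olver and Shepherd [13] prove that it is tight. Their instance is a budgeted one, with $\Gamma$ about $n/\log n$. However, its nominal demands are zero, and affine routing then gains nothing over static routing [19]. Hence it says nothing about the savings measured in [15], or about small budgets. El Housni and Goyal [9] bound the ratio between affine and fully adjustable policies under budgeted uncertainty, but for covering problems with non-negative recourse matrix, a class that does not include flow conservation.

We prove that the largest ratio between the static cost and the volume or affine cost is $\Theta(\log n/\log\log n)$. The upper bound holds for arbitrary nominal demands, deviations and integer budgets, and the matching example exists for each $\Gamma\le\sqrt n$. As a consequence, the inclusions of [15] among the static, volume and affine polyhedra can be reversed after scaling by this factor. We also show that the ratio between the static and the dynamic cost changes its order of growth at $\Gamma=(\log n)^{1\pm o(1)}$.

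The difficulty is that a static routing must serve two purposes with one flow. The nominal demand needs short paths, whereas the deviation needs paths whose capacity is shared with other deviations. When $\Gamma=1$ and all deviations are equal, one can use a light spanner, following Mansour and Peleg [14], and the spanners of Chechik and Wulff-Nilsen [8] give the right order. In general, deviations of very different sizes share the same capacity, and building a spanner for each size pays for that capacity repeatedly. Our main tool, Theorem 9, treats all sizes together.

Its proof borrows several ideas: scanning terminals by priority [7], halving their number in rounds [16], the greedy spanner [2], and the telescoping of ball sizes [11]. We read static routing as a mixture of shared and private capacity, as in [13]. Our first example adapts the usual high-girth obstruction for spanners [2]. The second combines the expander argument of [13] with a recursive substitution of edges similar to that of [1].

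Section 2 defines the problem and states the results. Section 3 develops the main tool. Sections 4 and 5 contain the upper and the lower bounds, and Section 6 lists what remains open.

## 2 The problem and the results

Let $G(V,E)$ be an undirected graph with at most $n$ nodes and edge costs $c\ge0$. Each commodity $k\in K$ has distinct endnodes $s^k,t^k$ in the same component, a nominal demand $\bar d^k\ge0$ and a deviation $\hat d^k\ge0$. For an integer $\Gamma\ge1$, the uncertainty set is

$$\mathcal U=\Big\{d:\ d^k=\bar d^k+\delta^k\hat d^k,\ \ \delta\in[0,1]^K,\ \ \sum_k\delta^k\le\Gamma\Big\}.$$

Logarithms are in base 2 unless a base is shown. Lengths refer to $c$ unless other edge lengths are named. We write $\operatorname{dist}$ for the shortest-path distance, $B(a,r)$ for the set of nodes within distance $r$ of $a$, and $D_k=\operatorname{dist}(s^k,t^k)$.

### 2.1 Routing schemes

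A routing gives, for each $d\in\mathcal U$ and $k\in K$, a non-negative arc flow $f^k(d)$ of value $d^k$ from $s^k$ to $t^k$. A capacity vector $x$ *supports* it if

$$\sum_k\big(f^k_{ij}(d)+f^k_{ji}(d)\big)\le x_e\qquad e=\{i,j\}\in E,\ d\in\mathcal U.$$

Every routing is dynamic. As in [15], it is affine if $f^k(d)=f^{0k}+\sum_h y^{kh}d^h$, a volume routing if $f^k(d)=f^{0k}+y^{kk}d^k$, and static if $f^k(d)=y^{kk}d^k$. Minimizing $c\cdot x$ for each scheme gives

$$\operatorname{opt}(dyn)\le\operatorname{opt}(aff)\le\operatorname{opt}(vol)\le\operatorname{opt}(stat).$$

Capacities are either integer for all the schemes or continuous for all of them. Let $\operatorname{gap}_{vol}(n,\Gamma)$ be the supremum of $\operatorname{opt}(stat)/\operatorname{opt}(vol)$ over the instances with at most $n$ nodes, budget $\Gamma$ and positive optimum. Define $\operatorname{gap}_{aff}$ and $\operatorname{gap}_{dyn}$ likewise, so that $\operatorname{gap}_{vol}\le\operatorname{gap}_{aff}\le\operatorname{gap}_{dyn}$.

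**Theorem 1.** *Fix $\varepsilon\in(0,1)$. For integer and for continuous capacities, as $n\to\infty$:*

1. *$\operatorname{gap}_{aff}(n,\Gamma)=O(\log n/\log\log n)$ for every $\Gamma$;*
2. *$\operatorname{gap}_{vol}(n,\Gamma)=\Omega(\log n/\log\log n)$ for $\Gamma\le\sqrt n$;*
3. *$\operatorname{gap}_{dyn}(n,\Gamma)=\Theta(\log n/\log\log n)$ for $\Gamma\le(\log n)^{1-\varepsilon}$;*
4. *$\operatorname{gap}_{dyn}(n,\Gamma)=\Theta(\log n)$ for $(\log n)^{1+\varepsilon}\le\Gamma\le n^{1/4}$.*

*The constants are absolute in 1 and 2, and depend only on $\varepsilon$ in 3 and 4.*

The upper bound in statement 4 is known. By [20], every capacitated undirected graph has a static routing that carries each routable demand vector within $O(\log n)$ times the capacities.

### 2.2 Shared and private capacity

From now on, a *flow* is a finite family of walks, each carrying a non-negative amount. Its *value* is the total amount. Its *load* on an edge is the total amount that traverses the edge, counted with multiplicity. A flow *fits in* $x$ if its load vector is at most $x$.

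**Definition 2.** *A reservation consists of vectors $z\ge0$ and $p^k\ge0$, $k\in K$, such that for each $k$ some $s^k$–$t^k$ flow of value $\hat d^k$ fits in $z+p^k$.*

Thus $z$ is available to every commodity, and $p^k$ is private to $k$.

**Lemma 3.** *The following statements hold.*

1. *If $x$ supports a dynamic routing, then $\sum_k\bar d^kD_k\le c\cdot x$, and $z=x$, $p^k=0$ is a reservation.*
2. *If $x$ supports an affine routing, there is a reservation with $\Gamma z+\sum_kp^k\le2x$.*
3. *If $y^k$ is the load of a unit $s^k$–$t^k$ flow and $\hat d^ky^k\le z+p^k$ for each $k$, with $z,p^k\ge0$, then $\Gamma z+\sum_kp^k+\sum_k\bar d^ky^k$ supports a static routing.*

*Proof.* **Part 1.** Consider the nominal demand vector and the vectors in which one commodity deviates.

**Part 2.** Orient the edges arbitrarily. Let $\psi_e(\delta)$ be the net flow on $e$, summed over all commodities, for the demand vector defined by $\delta$. It is affine in $\delta$, and $|\psi_e(\delta)|\le x_e$. Write $\chi^W$ for the incidence vector of a set $W$.

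By flow conservation, $w^k=\psi(\chi^{\{k\}})-\psi(0)$ is a signed $s^k$–$t^k$ flow of value $\hat d^k$. Fix $e$ and $W\subseteq K$ with $|W|\le\Gamma$, and split $W$ into $W^+$ and $W^-$ by the sign of $w^k_e$. Then

$$\sum_{k\in W}|w^k_e|=\psi_e(\chi^{W^+})-\psi_e(\chi^{W^-})\le2x_e .$$

Let $z_e$ be the $\Gamma$-th largest of the numbers $|w^k_e|$, or zero if $|K|<\Gamma$. Let $p^k_e=\max\{0,|w^k_e|-z_e\}$. This is a reservation, and $\Gamma z_e+\sum_kp^k_e$ is the largest of the sums above.

**Part 3.** The deviations produce the load $\sum_k\delta^k\hat d^ky^k\le\sum_k\delta^k(z+p^k)\le\Gamma z+\sum_kp^k$. ∎

The flows of a reservation may be far too long to carry the nominal demands. Our task is to shorten them while adding little capacity.

## 3 Short flows on shared capacity

In this section we assume that $c_e>1$ for every edge. Since $n$ is only an upper bound on the number of nodes, we may also assume $\log n\ge400$. Fix an integer $\Delta$ with $2\le\Delta\le\log n$, and set

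$$\sigma=\frac{\log n}{\log\Delta},\qquad \tau=\lceil\log\log n\rceil,\qquad T=2^{2\tau},\qquad q=3\tau .$$

Then $\sigma\ge1$, $\log n\le\sigma\tau$ and $T\ge400\sigma$. A *power of two* may have a negative exponent. All the constants hidden in this section are absolute.

### 3.1 Terminals and nets

Two nodes are *$(\lambda,\beta)$-linked in $x$* if there is a flow of value $\lambda$ between them that fits in $x$ and whose walks have average length at most $\beta$. They are then also $(\lambda',\beta)$-linked for $\lambda'\le\lambda$. A node is $(\lambda,0)$-linked to itself. Such connections can be concatenated with no extra capacity.

**Lemma 4.** *If $a,a'$ are $(\lambda,\beta)$-linked in $x$ and $a',a''$ are $(\lambda,\beta')$-linked in $x$, then $a,a''$ are $(\lambda,\beta+\beta')$-linked in $x$.*

*Proof.* Let $m\le x$ be the componentwise maximum of the two loads, so that $c\cdot m\le\lambda(\beta+\beta')$. A cut separating $a$ from $a''$ separates one of the two given pairs, so its capacity in $m$ is at least $\lambda$. Apply the max-flow min-cut theorem to $m$. ∎

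A *terminal* $v$ is located at a node and has a *weight* $\lambda_v$, which is a power of two. It also has a *tail*, which is a flow of value $\lambda_v$ on simple paths starting at $v$. Several terminals may share a node. A tail has length at least $R$ if each of its paths does. When we say that the tails of a set of terminals fit in $x$, we mean that each one fits on its own. Sets of terminals are finite, and $\lambda(X)=\sum_{v\in X}\lambda_v$.

To *truncate* a path at $R$ is to stop it at the first node where its length reaches $R$. The other nodes of the truncated path are called *early*. Every edge of a truncated path has an early endnode.

An *$r$-net* $N$ of $X$ is obtained by scanning $X$ by non-increasing weight and keeping each terminal that is farther than $r$ from all those already kept. Every $v\in X$ has a *representative* $\pi(v)\in N$ with $\operatorname{dist}(v,\pi(v))\le r$ and $\lambda_{\pi(v)}\ge\lambda_v$.

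For positive edge lengths $\ell$ and $R>0$, let

$$\ell^{[R]}_e=\begin{cases}\min\{\ell_e,R\}&\text{if }\ell_e\ge R/(2n),\\0&\text{otherwise.}\end{cases}$$

**Lemma 5.** *The following statements hold.*

1. *A flow that fits in $x$ and uses only simple paths of $\ell$-length at least $R$ has value at most $2\ell^{[R]}\cdot x/R$.*
2. *$\sum_{i\in\mathbb Z}\ell^{[2^iR]}\le(\log n+4)\,\ell$.*
3. *If the tails of an $r$-net $N$ fit in $x$ and have length at least $r/2$, then $r\lambda(N)\le8c^{[r/2]}\cdot x$.*

*Proof.* **Part 1.** Each of the paths has $\ell^{[R]}$-length at least $R/2$. This is clear if it has an edge with $\ell_e\ge R$. Otherwise, passing to $\ell^{[R]}$ loses at most $n\cdot R/(2n)$.

**Part 2.** For an edge $e$, the terms with $2^iR\le\ell_e$ sum to at most $2\ell_e$. The other non-zero terms have $\ell_e<2^iR\le2n\ell_e$. There are at most $\log n+2$ of them, each equal to $\ell_e$.

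**Part 3.** Truncate the tails at $r/2$. A node is early for at most one terminal of $N$, so an edge is used by at most two truncated tails. Their sum therefore fits in $2x$, and Part 1 applies. ∎

### 3.2 Clustering

We first select centers of small total weight, to which every other terminal can send a constant fraction of its weight along short walks.

**Lemma 6.** *Let the tails of $X$ fit in $x$ and have $\ell$-length at least $R$. There is $S^0\subseteq X$ such that:*

1. *$\lambda(S^0)\le8\ell^{[R]}\cdot x/R$;*
2. *each $v\in X\setminus S^0$ has a flow of value $\lambda_v/4$ that fits in $3x$, whose walks have $\ell$-length at most $2R$ and lead from $v$ to terminals of $S^0$ of weight at least $\lambda_v$.*

*Proof.* Truncate all the tails at $\ell$-length $R$. Two truncated paths *meet* if some node is early for both. We scan $X$ by non-increasing weight and maintain a set $S^0$ and a flow $f$, both initially empty. The flow $f$ consists of a part of the truncated tail of each member of $S^0$, and paths of $f$ that belong to different members do not meet. An edge is then used by at most two members, so $f$ fits in $2x$.

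Let $v$ be the next terminal. For each path $P$ of its tail and each path $Q$ of $f$ that meets $P$, choose $m(P,Q)\ge0$. We require that $\sum_Qm(P,Q)$ be at most the amount on $P$, and that $\sum_Pm(P,Q)$ be at most the amount on $Q$. Subject to this, maximize the total $m=\sum m(P,Q)$.

Suppose that $m\ge\lambda_v/4$. Send $m(P,Q)$ along $P$ up to a common early node, and then backwards along $Q$. This flow fits in $x+2x$, and its walks have $\ell$-length less than $2R$. After scaling, it satisfies statement 2. We leave $S^0$ and $f$ unchanged.

Suppose that $m<\lambda_v/4$. Subtract each $m(P,Q)$ from the amounts on both $P$ and $Q$, and discard the paths whose amount becomes zero. By maximality, no remaining path of $v$ meets a remaining path of $f$. Add $v$ to $S^0$ and the rest of its tail to $f$. The value of $f$ grows by $\lambda_v-2m\ge\lambda_v/2$.

At the end, $f$ has value at least $\lambda(S^0)/2$. By Lemma 5.1, its value is at most $4\ell^{[R]}\cdot x/R$. ∎

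To replace these flows by single paths, we use the fact that the undirected cut relaxation of the Steiner tree problem has integrality gap at most 2 for all non-negative costs [12]. By the separation theorem, this is equivalent to the following statement.

> (ST) If $g\ge0$ gives capacity at least 1 to every cut that separates a given set of nodes, there is a random edge set that connects these nodes and contains each edge $e$ with probability at most $2g_e$.

**Lemma 7.** *Under the assumptions of Lemma 6, there are a random set $S\subseteq X$ and random edge sets $F_\mu$, indexed by the weights $\mu$ occurring in $X$, such that:*

1. *$\mathbb E\,\lambda(S)\le16\ell^{[R]}\cdot x/R+2^{-q}\lambda(X)$;*
2. *$\Pr[e\in F_\mu]\le48q\,x_e/\mu$ for every edge $e$;*
3. *in every outcome, each $v\in X$ with $\lambda_v\ge\mu$ is joined to a terminal of $S$ of weight at least $\mu$ by a path in $F_\mu$ of $\ell$-length at most $16qR$.*

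*Proof.* We describe one round. Take $S^0$ from Lemma 6, and let $X_\mu$ be the terminals of $X\setminus S^0$ of weight exactly $\mu$. For non-empty $X_\mu$, scale their flows to value 1 and let $g$ be the componentwise maximum of the loads. Then

$$g\le12x/\mu,\qquad \ell\cdot g\le2R|X_\mu|.$$

Contract into a root the nodes that hold a terminal of $S^0$ of weight at least $\mu$. By (ST), there is a random edge set $E_\mu$ that connects $X_\mu$ to the root, with $\Pr[e\in E_\mu]\le24x_e/\mu$ and $\mathbb E\,\ell(E_\mu)\le4R|X_\mu|$.

Measure $\ell$-distances within $E_\mu$, in the contracted graph. Choose a maximal $Y_\mu\subseteq X_\mu$ such that its members and the root are pairwise farther than $16R$ apart. View the edges as segments. The balls of radius $8R$ around the members of $Y_\mu$ are disjoint, and each contains a piece of length $8R$ of a path to the root. Hence $8R|Y_\mu|\le\ell(E_\mu)$, and $\mathbb E|Y_\mu|\le|X_\mu|/2$.

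The survivors of the round are $X'=S^0\cup\bigcup_\mu Y_\mu$. They satisfy

$$\mathbb E\,\lambda(X')\le8\ell^{[R]}\cdot x/R+\lambda(X)/2.$$

By maximality, each terminal of $X_\mu$ has a path in $E_\mu$ of $\ell$-length at most $16R$ to $Y_\mu$ or to the root. Stopped at its first visit to the root, if any, this is a path of $G$ to a survivor of weight at least $\mu$.

Perform $q$ rounds, each on the survivors of the previous one, and let $S$ be the final survivors. Statement 1 follows from the recurrence. Let $F_\mu$ be the union of the sets $E_{\mu'}$ with $\mu'\ge\mu$ over all the rounds. Statement 2 follows from $\sum_{\mu'\ge\mu}1/\mu'\le2/\mu$, and statement 3 by concatenating the paths. ∎

### 3.3 One distance scale

For $r>0$, define the *growth* at a node $a$ as

$$\gamma_r(a)=\log_\Delta\frac{|B(a,Tr)|}{|B(a,r)|}\in[0,\sigma].$$

The *class* $h_r(a)$ is the least power of two that is at least $\max\{1,\gamma_r(a)\}$. Classes are at most $2\sigma$, and there are at most $\tau+2$ of them. Define edge lengths $\ell_r\ge c$ by

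$$(\ell_r)_e=c_e\min\{h_r(a),h_r(a')\},\qquad e=\{a,a'\}.$$

We will cluster with these lengths. Where the growth is large, a route may have to cross many clusters, but the clusters are then small in terms of $c$. The two effects cancel.

**Lemma 8.** *Let the tails of $X$ fit in $x$ and have length at least $\sigma r$. There is a vector $b\ge0$ with*

$$c\cdot b\le O(\Delta\tau)\Big(\frac q\sigma\,\ell_r^{[\sigma r/q]}\cdot x+2^{-q}\,r\lambda(X)\Big)\tag{1}$$

*such that any $u,v\in X$ with $\operatorname{dist}(u,v)\le3r$ are $(\min\{\lambda_u,\lambda_v\},\,390\sigma r)$-linked in $48q\,x+b$.*

*Proof.* Apply Lemma 7 with $\ell=\ell_r$ and $R=\sigma r/q$. In Parts 1 and 2 we fix an outcome and a weight $\mu$, and consider only terminals of weight at least $\mu$. Let $S_\mu$ be those in $S$. We select some additional paths, which we call *bridges*.

**Part 1: groups.** Assign each terminal to a member of $S_\mu$ by a path as in Lemma 7.3. A *cluster* consists of the terminals assigned to one member, together with their paths. Its *anchor* is a node of least class on these paths, and the class of the cluster is that of its anchor. In a cluster of class $h$, every edge has $(\ell_r)_e\ge hc_e$. Any two of its nodes are therefore joined within the cluster by a walk of $c$-length at most $32\sigma r/h$.

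For each class $h$, choose a maximal family of clusters of class $h$ whose anchors are pairwise farther than $2r$ apart. Call them *leaders*. Attach every other cluster of class $h$ to a leader of class $h$, by a bridge of length at most $2r$ between the anchors. A leader and the clusters attached to it form a *group*, which inherits the class and the anchor of the leader. Any two nodes of the clusters of a group of class $h$ are joined, using $F_\mu$ and the bridges, by a walk of length at most

$$64\sigma r/h+4r\le72\sigma r/h.\tag{2}$$

We claim that

$$\text{at most }\Delta^h\text{ groups of class }h\text{ have anchors pairwise within distance }(T-1)r.\tag{3}$$

Indeed, among such anchors let $a$ minimize $|B(a,r)|$. The balls of radius $r$ around the anchors are disjoint and lie in $B(a,Tr)$, while $|B(a,Tr)|\le\Delta^h|B(a,r)|$.

**Part 2: bridges between groups.** Two distinct groups are *adjacent* if they contain terminals within distance $3r$. For each class $h$ we build a graph $Q_h$ on the groups. Scan the adjacent pairs whose smaller class is $h$. Insert a pair in $Q_h$ unless its groups are already joined there by a path with at most $2h+1$ edges. For each inserted pair, add a bridge of length at most $3r$ between terminals of the two groups.

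The graph $Q_h$ has girth at least $2h+3$. Each of its edges joins a group of class $h$ to a group of class at least $h$. By (2), if two groups are joined by a non-trivial path of $Q_h$ with at most $2h+2$ edges, then any nodes of their clusters are joined, using $F_\mu$ and the bridges, by a walk of length at most

$$(2h+3)(72\sigma r/h+3r)\le5h\cdot78\sigma r/h=390\sigma r.\tag{4}$$

In particular, any two terminals within distance $3r$ are joined by a simple path of length at most $390\sigma r$ that uses only $F_\mu$ and the bridges.

Suppose that $Q_h$ has a subgraph of minimum degree greater than $\Delta$. By the girth bound, the non-backtracking walks with at most $h+1$ edges from one of its vertices have distinct ends. They form a tree with more than $\Delta^h$ vertices at depth $h$, each of which has a child. This gives more than $\Delta^h$ vertex-disjoint edges, hence more than $\Delta^h$ groups of class $h$. By (4), their anchors are pairwise within distance $390\sigma r\le(T-1)r$, which contradicts (3).

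Deleting vertices of degree at most $\Delta$ one at a time shows that $Q_h$ has at most $\Delta|S_\mu|$ edges. Summing over the classes, the set $A_\mu$ of all the edges of bridges has cost $O(\Delta\tau r|S_\mu|)$.

**Part 3: averaging.** Let $b=\mathbb E\sum_\mu\mu\chi^{A_\mu}$. Since $\sum_\mu\mu|S_\mu|\le2\lambda(S)$, Lemma 7.1 gives (1).

Given $u$ and $v$, take $\mu=\min\{\lambda_u,\lambda_v\}$. In each outcome, send $\mu$ units on the path found in Part 2, and average over the outcomes. The load on $e$ is at most $\mu\Pr[e\in F_\mu]+\mu\Pr[e\in A_\mu]\le48q\,x_e+b_e$. ∎

### 3.4 All the distance scales

**Theorem 9.** *Suppose that each terminal $v\in X$ has a radius $L_v>0$ and a tail that fits in $x$ and has length at least $\sigma L_v$. There is a vector $x'\ge0$ with $c\cdot x'\le O(\Delta\tau^3)\,c\cdot x$ and the following property. Whenever $u,v\in X$ and a power of two $r$ satisfy*

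$$\operatorname{dist}(u,v)\le r\le\min\{L_u,L_v\},$$

*the terminals $u,v$ are $(\min\{\lambda_u,\lambda_v\},\,400\sigma r)$-linked in $x'$.*

*Proof.* For each power of two $r\ge2$, let $N_r$ be an $(r/T)$-net of $\{v\in X:L_v\ge r\}$. Only finitely many of these nets are non-empty. For each of them, let $b_r$ be given by Lemma 8. Set $x'=48q\,x+\sum_rb_r$.

**Part 1: the connections.** We use induction on $r$. If $r\le1$, then $u$ and $v$ are at the same node, because all costs exceed 1.

Let $r\ge2$ and $\mu=\min\{\lambda_u,\lambda_v\}$. The representatives $\pi(u),\pi(v)\in N_r$ have weight at least $\mu$ and radius at least $r$. By induction, $u,\pi(u)$ are $(\mu,400\sigma r/T)$-linked in $x'$, and so are $v,\pi(v)$. The representatives are within distance $3r$, so they are $(\mu,390\sigma r)$-linked in $x'$. Since $800/T\le10$, Lemma 4 completes the step.

**Part 2: the cost.** We sum (1) over $r$. For every node $a$, the sum of the growths telescopes:

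$$\sum_r\gamma_r(a)=\sum_r\big(\log_\Delta|B(a,2^{2\tau}r)|-\log_\Delta|B(a,r)|\big)\le2\tau\sigma .$$

Let $e$ be an edge at $a$. At each scale $r$, either $(\ell_r)_e=c_e$, or $h_r(a)\ge2$ and $(\ell_r)_e\le2\gamma_r(a)c_e$. Using Lemma 5.2 for the scales of the first kind, we get

$$\sum_r\big(\ell_r^{[\sigma r/q]}\big)_e\le(\log n+4)c_e+4\tau\sigma c_e=O(\tau\sigma)\,c_e .$$

So the first terms of (1) contribute $O(\Delta\tau^3)\,c\cdot x$. For the second terms, Lemmas 5.3 and 5.2 give

$$2^{-q}\sum_rr\lambda(N_r)\le2^{-q}\cdot8T(\log n+4)\,c\cdot x=O(c\cdot x),$$

because $2^{-q}T=2^{-\tau}\le1/\log n$. They contribute $O(\Delta\tau)\,c\cdot x$. ∎

## 4 Upper bounds

We keep the parameters of Section 3. Theorem 9 requires all the tails to fit in the same vector, whereas the flows of a reservation also use private capacity. We show that it is enough to share the private capacity of a few commodities.

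**Theorem 10.** *Let $c_e>1$ for all $e$, and let $(z,p)$ be a reservation. There are vectors $\tilde z,\tilde p^k\ge0$ and unit $s^k$–$t^k$ flows with loads $y^k$ such that, for every $k$,*

$$\hat d^ky^k\le\tilde z+\tilde p^k,\qquad c\cdot y^k\le O(\sigma)D_k,\qquad c\cdot\tilde p^k\le O(\sigma)\,c\cdot p^k,$$

*and $c\cdot\tilde z\le O(\Delta\tau^4)\,c\cdot z$.*

*Proof.* **Part 1: easy commodities.** If $\hat d^k=0$, use a shortest path and $\tilde p^k=0$. Otherwise let

$$\rho_k=64\sigma\,(c\cdot p^k)/\hat d^k .$$

If $\rho_k\ge D_k$, use a shortest path and set $\tilde p^k=\hat d^ky^k$. This costs at most $64\sigma\,c\cdot p^k$.

If $\rho_k<D_k$, take the flow of the reservation on simple paths. If at least half of it uses paths of length at most $8\sigma D_k$, scale that part to a unit flow. Then $\hat d^ky^k\le2z+2p^k$. We set $\tilde p^k=2p^k$, and we will have $\tilde z\ge2z$.

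Call the remaining commodities *hard*. For a hard commodity $k$, create two terminals, one at $s^k$ and one at $t^k$. Their weight $\lambda_k$ is the power of two in $(\hat d^k/4,\hat d^k/2]$, and their radius is $8D_k$. The long paths, reversed in the case of $t^k$, provide tails that fit in $z+p^k$ and have length at least $8\sigma D_k$.

**Part 2: sharing private capacity.** For a power of two $r\ge1$, the terminals of $k$ are *present at $r$* if $\rho_k\le r<2D_k$. Let $M_r$ be an $r$-net of the terminals present at $r$. Let $P_r$ be the sum, over the terminals in $M_r$, of the vectors $p^k$ of their commodities.

The tails of $M_r$ fit in $z+P_r$ and have length at least $r/2$. Using $\rho_k\le r$ and $\hat d^k<4\lambda_k$, and then Lemma 5.3, we obtain

$$c\cdot P_r\le\frac{r\lambda(M_r)}{16\sigma}\le\frac{c^{[r/2]}\cdot z+c\cdot P_r}{2\sigma}.$$

Hence $c\cdot P_r\le c^{[r/2]}\cdot z/\sigma$. By Lemma 5.2, the vector $x=z+\sum_rP_r$ satisfies

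$$c\cdot x\le\Big(1+\frac{\log n+4}{\sigma}\Big)c\cdot z=O(\tau)\,c\cdot z .$$

Apply Theorem 9 to $x$ and $X=\bigcup_rM_r$, and set $\tilde z=4x'+2z$. This vector has the required cost.

**Part 3: hard commodities.** The scales at which the terminals of $k$ are present are consecutive powers of two $r_0,\dots,r_1$, with $D_k\le r_1<2D_k$. For each such $r$, let $u_r,v_r\in M_r$ represent the terminals at $s^k$ and $t^k$. They have weight at least $\lambda_k$. Being present at $r$, they have radius greater than $4r$.

For $r<r_1$ we have $\operatorname{dist}(u_r,u_{2r})\le3r$ and $\operatorname{dist}(v_r,v_{2r})\le3r$. Moreover, $\operatorname{dist}(u_{r_1},v_{r_1})\le3r_1$. Apply Theorem 9 to these pairs, at the scales $4r$ and $4r_1$ respectively. By Lemma 4 and a geometric sum, $u_{r_0}$ and $v_{r_0}$ are $(\lambda_k,4800\sigma r_1)$-linked in $x'$. They are therefore $(\hat d^k,9600\sigma D_k)$-linked in $\tilde z$.

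Finally, $\operatorname{dist}(s^k,u_{r_0})$ and $\operatorname{dist}(t^k,v_{r_0})$ are at most $2\rho_k$. Indeed, they are zero if $r_0=1$, and otherwise $r_0<2\rho_k$. Extend the flow by shortest paths at both ends, and let $\tilde p^k$ provide capacity $\hat d^k$ on each of these two paths. This adds at most $4D_k$ to the length, and $c\cdot\tilde p^k\le4\rho_k\hat d^k=256\sigma\,c\cdot p^k$. Scaling the flow to value 1 gives $y^k$. ∎

**Theorem 11.** *For all costs $c\ge0$, all integers $\Gamma\ge1$ and $2\le\Delta\le\log n$, and for integer or continuous capacities:*

1. *$\operatorname{opt}(stat)\le O\big(\Delta(\log\log n)^4+\log n/\log\Delta\big)\operatorname{opt}(aff)$;*
2. *$\operatorname{opt}(stat)\le O\big(\Gamma\Delta(\log\log n)^4+\log n/\log\Delta\big)\operatorname{opt}(dyn)$.*

*Proof.* Let $x$ support an affine routing in case 1, or a dynamic routing in case 2. We bound $\operatorname{opt}(stat)$ by the stated multiple of $c\cdot x$. It suffices to do so for positive costs, since we can add $\eta>0$ to all the costs and let $\eta\to0$ with $x$ fixed. After scaling, all the costs exceed 1.

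Ignore the commodities whose demand is identically zero, and delete the edges with $x_e=0$. In the remaining graph, take the reservation of Lemma 3.2 in case 1 and that of Lemma 3.1 in case 2. Theorem 10 and Lemma 3.3 give continuous capacities that support a static routing and cost at most

$$O(\Delta\tau^4)\,\Gamma\,c\cdot z+O(\sigma)\Big(\sum_kc\cdot p^k+\sum_k\bar d^kD_k\Big).$$

By Lemma 3, this is $O(\Delta\tau^4+\sigma)\,c\cdot x$ in case 1 and $O(\Gamma\Delta\tau^4+\sigma)\,c\cdot x$ in case 2.

If $x$ is integer, round the new capacities up. Every remaining edge has $x_e\ge1$, so the rounding costs at most $c\cdot x$. ∎

Taking $\Delta=\lceil\sqrt{\log n}\,\rceil$ proves statement 1 of Theorem 1. Taking $\Delta=\lceil(\log n)^{\varepsilon/2}\rceil$ proves the upper bound in statement 3.

As in [15], let $\mathcal B_I^{stat}$, $\mathcal B_I^{vol}$ and $\mathcal B_I^{aff}$ be the convex hulls of the integer vectors that support the respective routings.

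**Corollary 12.** *For splittable flows and the budgeted uncertainty set, there is $\kappa=O(\log n/\log\log n)$ such that*

$$\kappa\,\mathcal B_I^{aff}\subseteq\mathcal B_I^{stat}\subseteq\mathcal B_I^{vol}\subseteq\mathcal B_I^{aff}.$$

*Proof.* Only the first inclusion is new. Let $a\cdot x\ge a_0$ be valid for the polyhedron $\mathcal B_I^{stat}$. Increasing a capacity preserves feasibility, so $a\ge0$. Statement 1 of Theorem 1, with costs $a$, gives $\kappa\,a\cdot x\ge a_0$ for every $x\in\mathcal B_I^{aff}$. ∎

## 5 Lower bounds

In both examples the cheap solution is integer, while the bound on the static cost holds for continuous capacities. The examples therefore apply to both versions of the problem. No two commodities have the same pair of endnodes.

### 5.1 Static versus volume routing

By a theorem of Erdős and Sachs [10], for every integer $\theta\ge3$ there is a connected $\theta$-regular graph of girth at least $\theta+1$ with at most $\theta^{\theta+1}$ nodes.

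**Example 13.** *Let $H$ be such a graph, with $m$ edges of cost 1. Attach to each node $u$ the leaves $u_1,\dots,u_\Gamma$, by edges of cost 0. For each edge $\{u,v\}$ of $H$ and each $i\le\Gamma$, create a commodity between $u_i$ and $v_i$ with nominal demand 1 and deviation $\theta$.*

**Theorem 14.** *In Example 13, $\operatorname{opt}(vol)\le3\Gamma m$ and $\operatorname{opt}(stat)\ge\theta\Gamma m/2$.*

*Proof.* **Part 1.** Route the first unit of each commodity through its own edge of $H$, and the excess $d^k-1$ through a fixed spanning tree of $H$. This is a volume routing. It needs capacity $\Gamma$ on every edge of $H$ and a further $\Gamma\theta$ on the tree. The cost is at most $\Gamma m+\Gamma\theta|V(H)|=3\Gamma m$.

**Part 2.** Let $x$ support a static routing, and let $\alpha_k$ be the fraction of commodity $k$ routed on paths through its own edge. Each of its other paths uses at least $\theta$ edges of $H$. The nominal demand vector thus gives $c\cdot x\ge\theta\sum_k(1-\alpha_k)$.

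The $\Gamma$ commodities of an edge $e$ may deviate together, so $x_e$ is at least $\theta$ times the sum of their fractions $\alpha_k$. Hence $c\cdot x\ge\theta\sum_k\alpha_k$. Adding the two inequalities gives $2\,c\cdot x\ge\theta\Gamma m$. ∎

Choose the largest $\theta$ with $\theta^{\theta+1}\le\sqrt n/2$, so that $\theta=\Theta(\log n/\log\log n)$. For $\Gamma\le\sqrt n$, the example has at most $n$ nodes and ratio at least $\theta/6$. This proves statement 2 of Theorem 1 and the lower bound in statement 3.

### 5.2 Static versus dynamic routing

There is a constant $\eta\in(0,1]$ such that, for every large $\Gamma$, some 3-regular graph $H$ on $2\Gamma$ nodes has at least $\eta|A|$ edges leaving every node set $A$ with $|A|\le\Gamma$ [6].

**Example 15.** *Let $g,J$ be positive integers with $2J\cdot8^g\le\Gamma$.*

*A block has the nodes $(u,i)$, for $u\in V(H)$ and $0\le i\le3g$. It has an edge between $(u,i)$ and $(u',i+1)$ whenever $u'=u$ or $\{u,u'\}\in E(H)$. Layer $0$ is then contracted into a pole $o$, and layer $3g$ into a pole $o'$, keeping parallel edges. A gadget consists of $2\Gamma$ blocks that share only their poles. It has $\omega=16\Gamma^2$ edges between consecutive layers and $M=3g\omega$ edges in all.*

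*Start from one edge, and replace every edge by a gadget, $J$ times in succession. The blocks and edges created at step $j$ have level $j$. The final graph $G$ has $M^J$ edges, all of cost 1.*

*For each block of level $j$ and each of its nodes $(u,i)$ with $g<i\le2g$, create a commodity from that node to the pole $o$ of the block. Its nominal demand is 0 and its deviation is $\omega^{J-j}$.*

The *expansion* of an edge or a block is the subgraph of $G$ that replaces it. In the expansion of an edge of level $j$, the two endnodes are at distance $(3g)^{J-j}$. Each non-pole node of a block has four edges to either neighbouring layer. By induction, the expansion therefore carries $\omega^{J-j}$ units between its endnodes with load 1 on every edge.

**Theorem 16.** *In Example 15, $\operatorname{opt}(dyn)\le\lceil6/\eta\rceil M^J$ and $\operatorname{opt}(stat)\ge gJM^J/12$.*

*Proof.* **Part 1: one block.** We claim that any set of at most $\Gamma$ non-pole nodes of a block can send one unit each to $o$, within the block and with load at most $3/\eta$. By the max-flow min-cut theorem, it suffices to show that every node set $A$ with $o\notin A$ is left by at least $(\eta/3)\min\{|A|,\Gamma\}$ edges. Let $A_i=\{u:(u,i)\in A\}$.

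If $|A_i|>\Gamma$ for some $i$, consider the paths $(u,i),(u,i-1),\dots,o$ for $u\in A_i$. They are edge-disjoint and each leaves $A$.

Otherwise $o'\notin A$, and each $A_i$ has at least $\eta|A_i|/3$ neighbours $u'\notin A_i$ in $H$. For each of them, choose an adjacent $u\in A_i$ and take the path $(u,i),(u',i-1),(u',i)$. These paths leave $A$, and they are edge-disjoint for distinct pairs $(u',i)$. This proves the claim.

**Part 2: dynamic routing.** By convexity, it suffices to route the full deviations of a set $W$ of at most $\Gamma$ commodities. A block is *busy* if a commodity of $W$ belongs to it or to a block created later inside it. Otherwise it is *free*. At least half of the blocks of each gadget are free.

Route the commodities of $W$ that belong to a block of level $j$ as in Part 1. Each edge of that block must then carry at most $(3/\eta)\omega^{J-j}$ units. If $j<J$, spread this amount uniformly over the expansions of the free blocks in the gadget that replaces the edge. The load on the edges of $G$ is at most $6/\eta$.

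An edge of $G$ is used only by the commodities of the busy block of highest level whose expansion contains it. Hence capacity $\lceil6/\eta\rceil$ on every edge is enough.

**Part 3: static routing.** Let $k$ be a commodity of a block of level $j$. Take the edges of the block that have an endnode at distance less than $g$ from $s^k$ in the block, and let $E_k$ be the union of their expansions. Both poles are at distance at least $g$ from $s^k$ in the block. So every $s^k$–$t^k$ path of $G$ has at least $g(3g)^{J-j}$ edges in $E_k$.

Non-pole nodes have degree 8 in their block, and a path with fewer than $g$ edges from $s^k$ avoids the poles. Hence an edge of $G$ lies in $E_k$ for at most $2\cdot8^g$ commodities of each level, and for at most $\Gamma$ commodities in all. These may deviate together. If $x$ supports a static routing with unit loads $y^k$, it follows that

$$x_e\ge\sum_{k:\,e\in E_k}\hat d^ky^k_e .$$

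A block has $24g\Gamma$ edges and $2g\Gamma$ commodities, so there are $M^j/12$ commodities of level $j$. Summing over $e$ gives

$$c\cdot x\ge\sum_{j=1}^J\frac{M^j}{12}\,\omega^{J-j}\,g(3g)^{J-j}=\frac{gJM^J}{12}.\qquad∎$$

Subdividing each edge into two edges of cost $1/2$ removes the parallel edges and changes neither estimate. The graph then has at most $3M^J$ nodes.

Now let $(\log n)^{1+\varepsilon}\le\Gamma\le n^{1/4}$, with $n$ large, and choose

$$g=\Big\lfloor\log_8\frac{\Gamma}{2\log n}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log(n/3)}{3\log\Gamma}\Big\rfloor .$$

Then $1\le J\le\log n$ and $2J\cdot8^g\le\Gamma$. Also $M=48g\Gamma^2\le\Gamma^3$, so there are at most $n$ nodes. Since $\Gamma/\log n\ge\Gamma^{\varepsilon/2}$, we have $g=\Omega(\varepsilon\log\Gamma)$ and hence $gJ=\Omega(\varepsilon\log n)$. This proves statement 4 and completes the proof of Theorem 1.

## 6 Conclusion

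For undirected graphs, splittable flows and budgeted uncertainty, volume and affine routing can reduce the static cost by a factor of order $\log n/\log\log n$, and by no more. Dynamic routing obeys the same limit while $\Gamma\le(\log n)^{1-\varepsilon}$. It can gain the full factor $\log n$ when $(\log n)^{1+\varepsilon}\le\Gamma\le n^{1/4}$.

The bounds are asymptotic, and we have not optimized the constants. Large savings also require large deviations: if $\hat d^k\le\theta\bar d^k$ for all $k$, scaling the routing of the nominal demands gives $\operatorname{opt}(stat)\le\lceil1+\theta\rceil\operatorname{opt}(dyn)$. Example 13 shows that this linear dependence on $\theta$ cannot be improved.

We have not determined the order of $\operatorname{gap}_{dyn}(n,\Gamma)$ when $\Gamma=(\log n)^{1\pm o(1)}$. Theorem 11 shows that it is $o(\log n)$ whenever $\Gamma=o(\log n/(\log\log n)^4)$. Our upper bounds do not cover unsplittable flows or general uncertainty polytopes.
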